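\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fn}{\mathfrak{n}}

\begin{document}

\title{Reproducible Rounded Chaos: A Characterization of Pisot $\beta$-Transformations, and Lanford's Law on a Positive Density of Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection matrices built from chaotic orbits are analyzed over the reals but generated with rounding. We study expanding maps $x\mapsto F(x)\bmod 1$, with $F\in C^2$, $F(0)=0$ and $F'>1$, rounded to a grid of $q$ points. Fix a tolerance strictly between a quarter and a half of a grid step. We prove that a positive proportion of grids and seeds give an infinite orbit immune to arithmetic errors of that size if and only if $F(x)=\beta x$ with $\beta$ a Pisot number. For Pisot $\beta$, on an explicit set of grids and seeds of positive density, the rounded recursion carries out exact algebraic arithmetic forever. On almost all of these grids we prove the law that Lanford predicted for generic expanding circle maps: the computed ensemble approaches the physical measure throughout the range $\log q\le k\le\sqrt q$. Almost all of these seeds also end on correctly distributed cycles. For quadratic Pisot numbers every seed may be used, and for the golden ratio the law holds on a set of grids of density $0.618\ldots$. For every transcendental slope, in contrast, only $o(q)$ states are periodic.
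\end{abstract}

\begin{IEEEkeywords}
Pisot numbers, $\beta$-expansion, round-off error, digital chaos, Lanford's conjecture, deterministic sensing matrices.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{public} projection matrix is cheapest to distribute as a recipe. A sensor and a decoder, or a prover and an auditor, agree on a chaotic map and a seed, and each fills the matrix from the orbit \cite{yu,dey}. The recipe must meet two demands. Machines whose arithmetic differs slightly must obtain the same orbit, and that orbit must have the statistics for which the map was chosen.

Rounding threatens both. On a grid of $q$ points, a single discrepancy in the last digit can reach the leading digit in $O(\log q)$ steps, far fewer than a matrix has entries. Distinct states also collide, so the set of live states shrinks. Dey and Cherkaoui \cite{dey} therefore generate Johnson--Lindenstrauss (JL) projections by exact arithmetic on a Pisot $\beta$-transformation. They argue, by comparison with the logistic map, that reproducibility requires the Pisot property. This raises two questions. Is there a theorem that singles out Pisot slopes among expanding maps? And what does plain rounding compute for those slopes?

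The second question is an instance of an old problem. Lanford \cite{lanford} predicted that, for a generic expanding circle map, the uniform distribution on the grid is carried close to the physical measure by $k$ rounded steps whenever $\log q\ll k\ll\sqrt q$; see \cite[\S14.7]{thesis}. The analysis of Guih\'eneuf and Monge \cite{gm} treats fixed $k$. G\'ora and Boyarsky \cite{gora} obtain correct statistics from the hypothesis that a computed orbit fills a positive fraction of the grid, but Guih\'eneuf \cite{guih} proves that only $o(q)$ states are periodic for a generic expanding circle map. The familiar exceptions, integer slopes and the one-to-one skew tent discretization \cite{masuda}, have a uniform invariant density. We know of no earlier explicit expanding map with a nonuniform density for which Lanford's range has been reached.

We make three contributions. First, for Pisot $\beta$ and a positive density of grids and seeds, rounding locks onto an exact orbit in $\mathbb{Q}(\beta)$ and never leaves it (Theorem~\ref{thm:lock}). Second, Lanford's law holds on almost all of those grids, over its whole range (Theorem~\ref{thm:lanford}). Third, in the class of maps defined below, Pisot $\beta$-transformations are the only ones for which a positive proportion of orbits withstand errors above a quarter of a grid step forever (Theorem~\ref{thm:iff}). This excludes Salem numbers, the case left open in Schmidt's characterization by periodic expansions \cite{schmidt}.

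The trace identity behind the first result goes back to Pisot \cite{pisot}, and the control of conjugates is that of \cite{schmidt}. Algebraic models of round-off were developed for planar rotations by Lowenstein \emph{et al.} \cite{lhv}. The passage from rounding errors to a torus in Section~\ref{sec:why} follows the idea of \cite{guih}.

\section{Construction}
Write $[u]=\lfloor u+\frac12\rfloor$, $\langle u\rangle=u-[u]$ and $\T=\R/\Z$. A \emph{R\'enyi map} is $f=F\bmod1$ on $[0,1)$, where $F\in C^2[0,1]$, $F(0)=0$ and $F'>1$. Its rounding $f_q$ acts on $\{0,\dots,q-1\}$ by
\begin{equation}\label{eq:round}
y_{t+1}=[qF(y_t/q)]\bmod q,\qquad e_t=\langle qF(y_t/q)\rangle .
\end{equation}
For $0<\kappa<\frac12$, the seed $y_0$ is \emph{$\kappa$-reproducible} if $|e_t|<\frac12-\kappa$ for all $t\ge0$. Every machine that evaluates $qF(y/q)$ with error at most $\kappa$ then produces the same infinite orbit. Let $r_\kappa(q)$ be the fraction of such seeds.

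For $F(x)=\beta x$ we write $T$ for $f$. Its Parry measure $\mu$ has a density bounded above and below by positive constants, and is mixing \cite{parry,rokhlin}. We also use a consequence of the Lasota--Yorke theorem \cite{ly}.

\smallskip\noindent\textbf{(LY)} \emph{For a piecewise $C^2$ expanding interval map with finitely many branches, a forward invariant set of positive measure contains an interval up to a null set.}\smallskip

\noindent Indeed, the Ces\`aro averages of the pushforwards of its indicator converge in $L^1$ to a nonzero function of bounded variation that vanishes almost everywhere off the set.

Now let $\beta$ be a Pisot number of degree $D\ge2$, that is, a real algebraic integer greater than $1$ whose other conjugates $\beta_2,\dots,\beta_D$ have modulus less than $1$. Let $P$ be its minimal polynomial, $\K=\mathbb{Q}(\beta)$ and $R=\Z[\beta]$. The dual of $R$ under the trace form is $M=P'(\beta)^{-1}R$. Write $Y^*=(Y_2,\dots,Y_D)$ for the other conjugates of $Y\in\K$. These vectors span a real space $V$ of dimension $D-1$, and $Y\mapsto(Y,Y^*)$ makes $R$ and $M$ lattices in $\R\times V$. For $1\le i<D$ put
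\begin{equation}\label{eq:z}
z_i(Y)=\beta^i\Tr Y-\Tr(\beta^iY)=\textstyle\sum_{v\ge2}(\beta^i-\beta_v^i)Y_v .
\end{equation}
By the Vandermonde determinant, $z(Y)$ is an invertible linear function of $Y^*$.

The \emph{lift} of an integer $n$ is the unique $\hat n\in M$ with $\Tr(\beta^i\hat n)=[\beta^in]$ for $0\le i<D$. Thus $z_i(\hat n)=\langle\beta^in\rangle$, the vector $\hat n^*$ is bounded, and $\hat n=n+O(1)$. Conversely, any $Y\in M$ with $z(Y)\in[-\frac12,\frac12)^{D-1}$ is the lift of its trace. Set
\[
Q=\hat q,\qquad \xi_t=\hat y_t/Q=y_t/q+O(1/q).
\]
We call $y_0$ \emph{locked} if $\xi_0\in[0,1)$ and $\xi_t=T^t\xi_0$ for all $t\ge0$.

\section{Theory}
Throughout this section $\beta$ is an irrational Pisot number and $F(x)=\beta x$. Constants may depend on $\beta$.

\begin{theorem}[Rounding locks onto an exact orbit]\label{thm:lock}
(a) For each $\kappa<\frac12$ there is $\varepsilon>0$ with the following property. Let $\cB$ be the set of integers $n\ge0$ with $|\langle\beta^in\rangle|<\varepsilon$ for $1\le i<D$. If $q,y_0\in\cB$ and $y_0<q$, then $y_0$ is locked and $\kappa$-reproducible.

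(b) If $D=2$ and $|\langle\beta q\rangle|<(1-|\beta_2|)/(2\lfloor\beta\rfloor)$, every seed is locked.

(c) If $\beta$ is the golden ratio $\phi$ and $|\langle\phi q\rangle|<1/(2\phi)$, then $y_1$ is locked for all but $O(1)$ seeds $y_0$.
\end{theorem}
\begin{proof}
Call $Z\in M$ \emph{faithful} if $Z$ and $\Tr Z$ have the same sign, counting zero as a sign. If $\hat y_0$ and $Q-\hat y_0$ are faithful, then $\xi_0\in[0,1)$. Put $Y_t=Q\,T^t\xi_0$, so that
\begin{equation}\label{eq:Y}
Y_{t+1}=\beta Y_t-d_tQ\in M,
\end{equation}
where $d_t\in\{0,\dots,\lfloor\beta\rfloor\}$ are the digits of $\xi_0$. Suppose that, for every $t$, both $Y_t$ and $Q-Y_t$ are faithful and $z(Y_t)\in[-\frac12,\frac12)^{D-1}$. Then $Y_t$ is the lift of its trace, this trace lies in $[0,q)$, and
\[
[\beta\Tr Y_t]=\Tr(\beta Y_t)=\Tr Y_{t+1}+d_tq .
\]
By induction $Y_t=\hat y_t$. Hence $y_0$ is locked and $e_t=z_1(Y_t)$. It remains to check the suppositions.

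(a) Every $Z\in M$ with $Z^*$ small enough is faithful. It differs from the integer $\Tr Z$ by less than $1$, and if $\Tr Z=0$ it is a short lattice vector, hence zero. Now $Y_0^*$ and $Q^*$ are $O(\varepsilon)$. Conjugating \eqref{eq:Y} and using $|\beta_v|<1$ gives $Y_t^*=O(\varepsilon)$ uniformly in $t$. A small $\varepsilon$ therefore gives all the suppositions, and also $|e_t|<\frac12-\kappa$.

(b) Here $z(Z)=(\beta-\beta_2)Z_2$ and $\beta-\beta_2\ge\sqrt5$. If $|z(Z)|<1$ then $Z$ is faithful. Indeed $|Z_2|<1$, and $\Tr Z=0$ forces the integer $\Tr(\beta Z)=-z(Z)$ to vanish, so $Z=0$. It thus suffices to have $|z(Y_t)|<\frac12$ for all $t$. This follows inductively from
\begin{equation}\label{eq:quad}
z(Y_{t+1})=\beta_2\,z(Y_t)-d_t\langle\beta q\rangle .
\end{equation}

(c) Here $|\beta_2|=1/\phi$, and two digits $1$ are never adjacent. Suppose $d_0=0$. By \eqref{eq:quad}, we have $|z|\le1/(2\phi)$ after each digit $0$, and $|z|<1/(2\phi^2)+1/(2\phi)=\frac12$ after each digit $1$. So $y_0$ and $y_1$ are locked. If $d_0=1$ then, apart from $O(1)$ seeds, $y_1=\phi y_0-q+O(1)$ and $\hat y_1/Q<1/\phi$. The first case then applies to $y_1$.
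\end{proof}

One integer register thus holds an algebraic number of degree $D$. Its other coordinates are encoded in the fractional parts $\langle\beta^iy\rangle$, and each rounding discards exactly the contribution of the contracting conjugates. Modulo $R$, a locked orbit is multiplication by $\beta$ in the finite group $Q^{-1}M/R$. Two lemmas turn this into statistics.

\begin{lemma}[Congruent points merge]\label{lem:merge}
Let $\gamma\in R$. For almost every $x$ with $x,x+\gamma\in[0,1)$, we have $T^jx=T^j(x+\gamma)$ for all large $j$.
\end{lemma}
\begin{proof}
We use Barge's theorem \cite{barge} that Pisot numbers are weakly finitary: for $0\le\gamma'\in\Z[1/\beta]$ and $\delta>0$, there is $u\in[0,\delta)$ such that $u$ and $u+\gamma'$ have finite $\beta$-expansions. Note that $R\subset\Z[1/\beta]$. The deduction is of a kind standard for arithmetic codings \cite{sidorov}.

Let $\Gamma$ be the finite set of $\gamma'\in R$ with $|\gamma'|<1$ and all other conjugates of modulus at most $C$. For large $C$, the map $T\times T$ preserves the union of the segments $\{(x,x+\gamma')\}\cap[0,1)^2$, $\gamma'\in\Gamma$, and is piecewise affine on it with slope $\beta$. The pairs that never merge form a forward invariant symmetric set $E$.

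If $E$ has positive length, it contains a segment up to a null set, by (LY). The images of this segment grow until one coordinate crosses a discontinuity. By symmetry and right continuity, $E$ then contains almost all of $\{(x,x+\gamma'):0\le x<\delta\}$ for some $0\le\gamma'\in\Gamma$ and $0<\delta<1-\gamma'$. Take $u$ as above. Then $T^ju=T^j(u+\gamma')=0$ for some $j$, so all pairs slightly to the right of $(u,u+\gamma')$ merge, a contradiction.
\end{proof}

Let $\mathcal O$ be the ring of integers of $\K$, and let $N$ denote the norm. ``Almost every ideal'' refers to natural density, with ideals ordered by norm.

\begin{lemma}[No resonance before the square root]\label{lem:res}
Fix $g,g'\in\mathcal O$ with $g\ne0$. There is $k_0$ such that almost every ideal $\fn$ divides none of the numbers $g\beta^k-g'$ with $k_0\le k\le\sqrt{N\fn}\,\log N\fn$.
\end{lemma}
\begin{proof}
Draw $\fn$ uniformly among the ideals of norm at most $X$. The number of these divisible by $\mathfrak d$ is $cX/N\mathfrak d+O((X/N\mathfrak d)^{1-1/D})$, so $\Pr(\mathfrak d\mid\fn)=O(1/N\mathfrak d)$. By Tur\'an's second-moment argument, $\fn$ has, with probability $1-o(1)$, a factor in any given set of primes of norm at most $X^{1/3}$ for which $\sum1/N\fp\to\infty$. This settles the case $g'=0$. Otherwise put $\gamma=g'/g$.

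\emph{Case 1: $\gamma\notin\beta^{\Z}$.} By Schinzel's theorem \cite{schinzel}, an element of $\K^\times$ that is a power of $\beta$ modulo all but finitely many primes lies in $\beta^{\Z}$. So $\gamma$ is not a power of $\beta$ modulo some $\fp_0\nmid gg'\beta$. Let $n$ be the index of the subgroup generated by $\beta$ in $(\mathcal O/\fp_0)^\times$. This subgroup consists of the $n$th powers. Hence $\fp_0$ splits completely in $\K(e^{2\pi i/n},\beta^{1/n})$, but not after $\gamma^{1/n}$ is adjoined. The two fields differ, so by Chebotarev's theorem a positive density of primes behave in the same way. Modulo each of them $\beta$ is an $n$th power and $\gamma$ is not. Almost every $\fn$ has such a factor, which excludes every $k$.

\emph{Case 2: $\gamma=\beta^j$.} Let $o(\fp)$ be the order of $\beta$ modulo $\fp$. If $\fn\mid g\beta^k-g'$, then $o(\fp)\mid k-j$ for every $\fp\mid\fn$ prime to $g\beta$. We bound the least common multiple of these orders, adapting \cite{em,kr} to ideals.

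Call $\fp$ \emph{regular} if $\fp\nmid g\beta$, its norm is a rational prime $p$, and $o(\fp)\ge\sqrt p/\log^2(2p)$. Since $0<|N(\beta^k-1)|\le C^k$, only $O(H^2)$ primes have order at most $H$. Consequently $\sum(\log N\fp)/N\fp$ converges over the irregular primes. In what follows, $\fp$ and $\fp'$ range over the regular factors of $\fn$. The nonnegative variable $\log N\fn-\sum\log p$ has mean $O(1)$, and $\sum\log\log(2p)$ has mean $O((\log\log X)^2)$. Moreover
\[
\log\lcm o(\fp)\ge\sum_{\fp}\log o(\fp)-\sum_{\fp\ne\fp'}\log\gcd(p-1,p'-1).
\]
By the Brun--Titchmarsh inequality, the mean of the last sum is at most a constant times
\[
\sum_m\Lambda(m)\Big(\sum_{p\le X,\ p\equiv1\,(m)}\frac1p\Big)^2=O((\log\log X)^2),
\]
where $\Lambda$ is von Mangoldt's function.

One factor outweighs these losses. Ford \cite[Thms.~1 and~6]{ford} shows that for each $\delta>0$ there is $\eta>0$ such that, for large $x$, at most $\delta x/\log x$ primes $p\le x$ have a divisor of $p-1$ in $[x^{1/2-\eta},x^{1/2+\eta}]$. Take $\delta=1/(4D)$. By the prime ideal theorem, at least $x/(5\log x)$ regular primes with norm in $(x/2,x]$ then satisfy $o(\fp)\ge p^{1/2+\eta}$. Almost every $\fn$ therefore has such a factor with norm between $e^{\sqrt{\log X}}$ and $X^{1/3}$. Markov's inequality now gives, with probability $1-o(1)$,
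\[
\log\lcm o(\fp)\ge\tfrac12\log N\fn+\eta\sqrt{\log X}-(\log\log X)^3 .
\]
Any positive $k_0>j$ completes the proof.
\end{proof}

Below, $\dist$ is the supremum distance between distribution functions on $[0,1]$.

\begin{theorem}[Lanford's law for Pisot slopes]\label{thm:lanford}
In any one of the three cases of Theorem~\ref{thm:lock}, let $\cB$ be the set of grids $q$ allowed there. Let $\cS_q=\cB\cap[0,q)$ in case (a), and let $\cS_q$ be the whole grid in cases (b) and (c). Draw $y_0$ uniformly from $\cS_q$. Then $\cB$ has positive density, equal to $1/\phi$ in case (c), and the following hold.

(i) As $q\to\infty$ in $\cB$ outside a set of density zero,
\[
\max_{\log q\le k\le\sqrt q}\dist\big(\mathrm{law}(y_k/q),\mu\big)\longrightarrow0 .
\]

(ii) For each $\delta>0$ there is $C$ such that, for $q\in\cB$ outside a set of upper density at most $\delta$, every iterate of $f_q$ is at most $C$-to-one on $\cS_q$, and at least $q/C$ states are periodic.

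(iii) As $q\to\infty$ in $\cB$ outside a set of density zero, the uniform measure on the cycle reached by $y_0$, scaled by $1/q$, tends to $\mu$ in probability.
\end{theorem}
\begin{proof}
By Weyl's theorem $z(Q)$ is equidistributed in the cube $[-\frac12,\frac12)^{D-1}$, which gives the densities. It also shows that the grids with $\min_{v\ge2}|Q_v|<\eta$ have density tending to zero with $\eta$. By a diagonal argument we may therefore fix $\eta$ and discard those grids.

Then $\fn=QP'(\beta)\mathcal O$ is an integral ideal with norm comparable to $q$. The map $q\mapsto\fn$ has bounded fibers. Indeed, two values of $Q$ with the same ideal differ by a unit whose other conjugates are bounded above and below, and there are finitely many such units. Sets of ideals of small density thus correspond to sets of grids of small density. Also, all the points $(\xi_t,\xi_t^*)$ lie in one compact subset of $\R\times V$.

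(i) Apply Lemma~\ref{lem:res} to the countably many pairs in $P'(\beta)M=R$, and diagonalize. After removing grids of density zero, for all fixed $h,h'\in M$ with $h\ne0$ and all large $q$,
\begin{equation}\label{eq:nonres}
h\beta^t+h'\notin QR\qquad(\tfrac12\log q\le t\le\sqrt q).
\end{equation}
Take any sequence of the remaining grids, with times $k=k(q)$ in the stated range. Pass to a subsequence along which $Q^*\to\tau$ and, for each $j\ge0$, the law of $(\xi_{k-j},\xi^*_{k-j})$ converges weakly to some $\nu_j$. It suffices to show that the first marginal of $\nu_0$ is $\mu$.

We first show that every $\nu_j$ projects to Haar measure on the torus $(\R\times V)/R$. Its characters are $\chi_h(\xi)=e^{2\pi i\Tr(h\xi)}$, $h\in M$. The subgroup $Q^{-1}M/R$ has order $N\fn$, and $\chi_h$ is trivial on it exactly when $h\in QR$. For smooth compactly supported $w$, periodizing over $R$ gives
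\begin{equation}\label{eq:poisson}
\frac1{N\fn}\sum_{\xi\in Q^{-1}M}w(\xi)\chi_h(\beta^t\xi)=\sum_{\substack{h'\in M\\ h\beta^t+h'\in QR}}\widehat w(h'),
\end{equation}
with absolutely summable Fourier coefficients $\widehat w$. Take $t=k-j$. For $h\ne0$ the right side tends to zero by \eqref{eq:nonres}. For $h=0$ it tends to $\widehat w(0)$, since $|N(Q)|\to\infty$. Hence $\beta^t\xi$ equidistributes on the torus when $\xi$ ranges over the points of $Q^{-1}M$ in any fixed parallelepiped of positive volume.

By the description of lifts after \eqref{eq:z}, the initial points $\xi_0$ are the points of $Q^{-1}M$ in a parallelepiped converging to one of positive volume. In cases (a) and (b), $\xi_t\equiv\beta^t\xi_0\pmod R$, and the claim follows. In case (c),
\[
\hat y_1=\beta\hat y_0-dQ-E,
\]
where $d$ is the first computed digit and $E\in M$ is determined by $\Tr E=0$ and $z(E)=[\beta_2e_0-d\langle\beta q\rangle]$. So $E$ is constant on each of finitely many rectangles in the variables $(y_0/q,e_0)$, and these rectangles converge. On each of them, apart from $O(1)$ seeds, $\xi_t\equiv\beta^t\xi_0-\beta^{t-1}E/Q$. A translation does not affect equidistribution, so the claim holds here too.

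In particular each $\nu_j$ is absolutely continuous. For continuous $\psi$, regarded as a function of the first coordinate, the almost everywhere continuity of $T^j$ gives
\[
\textstyle\int\psi\,d\nu_0=\int\psi\circ T^j\,d\nu_j .
\]
The measures $\nu_0$ and $\nu_j$ have the same projection, so they can be coupled with difference in $R$. By compactness this difference lies in a finite set independent of $j$. Lemma~\ref{lem:merge} and the absolute continuity of $\nu_0$ give
\[
\textstyle\int\psi\circ T^j\,d\nu_j-\int\psi\circ T^j\,d\nu_0\to0\qquad(j\to\infty).
\]
The last integral tends to $\int\psi\,d\mu$ by mixing. Hence $\int\psi\,d\nu_0=\int\psi\,d\mu$. As $\mu$ has no atoms, weak convergence gives convergence in $\dist$.

(ii) If two locked seeds meet at time $k$, their initial points satisfy $\beta^k(\xi_0-\xi_0')\in R$. Each class modulo $R$ contains boundedly many initial points. The kernel of $\beta^k$ on $Q^{-1}M/R$ is annihilated by $N(\beta)^k$. Its order thus divides the largest divisor of $N\fn$ composed of primes dividing $N(\beta)$. The logarithm of that divisor has bounded mean over ideals, so the divisor is bounded outside a set of small density. This bounds the multiplicity for all $k$ at once. In case (c) the first step costs only a factor $2$ and $O(1)$ seeds. For large $k$ the set $f_q^k(\cS_q)$ consists of periodic states, and $|\cS_q|$ is comparable to $q$.

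(iii) Work along the grids of (ii). For continuous $\psi$ put
\[
A_\ell(x)=\Big|\frac1\ell\sum_{i<\ell}\psi(T^ix)-\int\psi\,d\mu\Big| .
\]
This function is Riemann integrable, and $\int_0^1A_\ell\to0$ by the ergodic theorem. By (ii), the mean of $A_\ell(\xi_k)$ over the seeds is at most $C'\int_0^1A_\ell+o(1)$ as $q\to\infty$, uniformly in $k\ge1$. On a locked orbit, the error in the cycle average of $\psi$ is at most the Ces\`aro limit of $A_\ell(\xi_k)$. Let $q\to\infty$, then $\ell\to\infty$, and finally diagonalize over $\delta$.
\end{proof}

The computed ensemble stays correct long after it has separated from the real orbits of the points $y_0/q$. The square root enters through the order of $\beta$ in a finite ring, with no appeal to a random-map model. When $\beta$ is a unit the kernel in (ii) is trivial, so (ii) and (iii) hold along every sequence in $\cB$ with $\min_{v\ge2}|Q_v|$ bounded below. For the golden ratio this includes infinitely many binary word lengths. The binary digits of $\phi$ do not eventually alternate, so $|\langle2^n\phi\rangle|<\frac14$ infinitely often, and doubling then leads into $[1/(4\phi),1/(2\phi))$.

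\section{Why Pisot: The Converse}\label{sec:why}
We return to a general R\'enyi map. Fix $x$ whose orbit $x_t=f^t(x)$ never hits $0$, which excludes countably many points. Put
\[
s_t=F'(x_t),\qquad a_t=(f^t)'(x),\qquad b_t=x_t-xa_t .
\]
For a real sequence $e=(e_t)_{t\ge0}$, define $\lambda_0=0$ and $\lambda_{t+1}=s_t\lambda_t+e_t$, and set $L(e)=(\lambda_t\bmod1)_{t\ge1}\in\T^{\N}$. This map is triangular, so the first $k$ coordinates of $L(e)$ determine $e_0,\dots,e_{k-1}$ when these lie in $(-\frac12,\frac12)$. Let $S_x$ be the compact image under $L$ of the sequences with all $|e_t|\le\frac12-\kappa$. Let $G_x\subset\T^{\N}$ be the closed subgroup generated by $a=(a_t)_{t\ge1}$ and $b=(b_t)_{t\ge1}$. Call $x$ \emph{fragile} if $S_x$ has Haar measure zero in every coset of $G_x$.

\begin{lemma}[Neighboring seeds sample a coset]\label{lem:local}
If almost every $x$ is fragile, then $X^{-1}\sum_{q\le X}r_\kappa(q)\to0$.
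\end{lemma}
\begin{proof}
Let $r_{q,H}(x)$ be the fraction of pairs $0\le m,n<H$ for which $\lfloor qx\rfloor+m$ is a $\kappa$-reproducible seed on the grid $q+n$. Its integral over $x$ is $H^{-1}\sum_{n<H}r_\kappa(q+n)+O(H/q)$. By Fatou's lemma it suffices to show that $\limsup_H\limsup_qr_{q,H}(x)=0$ at each fragile $x$.

Compare the orbit for $(m,n)$, with errors $e'_t$, to the orbit for $(0,0)$, with errors $e_t$. For fixed $t$ and large $q$, both have the digits of $x$. Linearizing $(y,q)\mapsto qF(y/q)$ shows that their integer difference $g_t$ satisfies $g_0=m$ and
\[
g_{t+1}=s_tg_t+(x_{t+1}-s_tx_t)n-(e'_t-e_t)+o(1).
\]
The sequence $ma_t+nb_t$ satisfies the same recursion without the last two terms. Along any subsequence on which all the errors converge, their limits therefore satisfy $L(e')=L(e)+ma+nb$. So for some $\theta_H\in\T^{\N}$, the quantity $\limsup_qr_{q,H}(x)$ is at most the fraction of pairs with $\theta_H+ma+nb\in S_x$. Every weak limit of the uniform measures on these points, as $H\to\infty$, is Haar measure on a coset of $G_x$. Since $S_x$ is closed, the fraction tends to zero.
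\end{proof}

\begin{lemma}[Two tests for fragility]\label{lem:fragile}
Either condition below implies that $x$ is fragile.

(a) For $c=a$ or $c=b$ there is a complex sequence $\zeta$, with $\zeta_0=0$, such that $\zeta_{t+1}-s_t\zeta_t$ is unbounded and, for finitely supported integers $(n_t)_{t\ge1}$,
\[
\textstyle\sum n_tc_t\in\Z\ \Longrightarrow\ \sum n_t\zeta_t=0 .
\]

(b) $\kappa>\frac14$, and $a_t\notin\Z a_0+\dots+\Z a_{t-1}$ for all $t\ge1$.
\end{lemma}
\begin{proof}
(a) Taking real or imaginary parts, assume $\zeta$ is real. Put $w_t=\zeta_{t+1}-s_t\zeta_t$. By duality, $u\zeta\bmod1=L(uw)$ lies in $G_x$ for every real $u$. By Fubini's theorem it suffices to show that $U=\{u:\theta+u\zeta\in S_x\}$ is null for every $\theta$.

Let $u_0\in U$, and write $\theta+u_0\zeta=L(e)$ with $|e_t|\le\frac12-\kappa$. For large $k$ let $W=\max_{t<k}|w_t|$. Let $u^*$ be the least $u>0$ with $\max_{t<k}|e_t+uw_t|=\frac12$. Then $\kappa/W\le u^*\le1/W$. For $u^*-\kappa/W<u<u^*$, this maximum lies strictly between $\frac12-\kappa$ and $\frac12$. By triangularity $L(e+uw)\notin S_x$. Thus $U$ omits a fraction $\kappa$ of $[u_0,u_0+1/W]$. Since $W\to\infty$ with $k$, no point of $U$ is a density point, and $U$ is null.

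(b) By Fubini's theorem it suffices to consider a uniform point in a coset of $\overline{\Z a}$. Given its first $t-1$ coordinates, the $t$th is uniform on a coset of a closed subgroup of $\T$. By duality and the hypothesis, this subgroup is nontrivial. Membership in $S_x$ confines the $t$th coordinate to an arc of length $1-2\kappa<\frac12$ determined by the earlier ones. This has conditional probability at most $\frac23$ for every $t$.
\end{proof}

In (a), some motion among neighboring seeds or grids drives the rounding errors at unbounded speed. In (b), every step releases a fresh random choice.

\begin{theorem}[Reproducibility characterizes Pisot maps]\label{thm:iff}
Let $f$ be a R\'enyi map and $\frac14<\kappa<\frac12$. Then
\begin{equation}\label{eq:pos}
\limsup_{X\to\infty}\frac1X\sum_{q\le X}r_\kappa(q)>0
\end{equation}
if and only if $F(x)=\beta x$ with $\beta$ a Pisot number, integers included. For $0<\kappa\le\frac14$, \eqref{eq:pos} still implies that $F(x)=\beta x$, with $\beta$ algebraic and all its other conjugates in the open unit disk.
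\end{theorem}
\begin{proof}
Integer slopes have $e_t=0$. For the other Pisot slopes, Theorem~\ref{thm:lock}(a) and Weyl's theorem give \eqref{eq:pos}. In every excluded case we show that almost every $x$ is fragile, and apply Lemma~\ref{lem:local}.

First, almost every orbit visits every open interval $J$ infinitely often. Indeed, the images of any interval grow until they contain a discontinuity. They then contain some $[0,\delta)$, and eventually $[0,1)$. By (LY), the points that never visit $J$ therefore form a null set, and so do their preimages.

\emph{Nonlinear $F$.} Take $c=a$ and $\zeta_t=(f^t)''(x)$. Each function $\sum n_t(f^t)'-n_0$ with integer coefficients is piecewise $C^1$, so it has countably many simple zeros. Hence the implication in Lemma~\ref{lem:fragile}(a) holds outside a countable set of $x$. By the chain rule,
\begin{equation}\label{eq:curv}
\zeta_{t+1}-s_t\zeta_t=F''(x_t)\,a_t^2 .
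\end{equation}
This is unbounded for almost every $x$, because $a_t\to\infty$ and the orbit keeps returning to an interval on which $|F''|$ is bounded away from zero.

From now on $F(x)=\beta x$, so $s_t=\beta$ and $a_t=\beta^t$.

\emph{Transcendental $\beta$, or another conjugate $\omega$ with $|\omega|>1$.} In the transcendental case set $\omega=2\beta$. Take $c=a$ and $\zeta_t=\omega^t-\beta^t$. Every integer polynomial that vanishes at $\beta$ vanishes at $\omega$, which gives the implication. The sequence $\zeta_{t+1}-\beta\zeta_t=(\omega-\beta)\omega^t$ is unbounded.

\emph{A conjugate $\omega$ with $|\omega|=1$.} Let $d_i$ be the digits of $x$, and put $U_t(u)=\sum_{i<t}d_iu^{t-1-i}$. Then $b_t=-U_t(\beta)$. Take $c=b$ and $\zeta_t=U_t(\omega)-U_t(\beta)$. The implication holds by conjugation, and
\[
\zeta_{t+1}-\beta\zeta_t=(\omega-\beta)U_t(\omega).
\]
Choose widely spaced positive integers $j_1<\dots<j_n$ with $|\omega^{j_i}-1|<\frac12$. The number $\sum_i\beta^{-j_i}$ has digit $1$ in these positions and $0$ elsewhere. Its first $j_n$ digits are shared by an interval, so they occur as a block in the expansion of almost every $x$. If the block starts at time $t$, then $|U_{t+j_n}(\omega)-\omega^{j_n}U_t(\omega)|\ge n/2$. As $n$ is arbitrary, $U_t(\omega)$ is unbounded.

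These cases prove the last assertion of the theorem, for every $\kappa>0$. Finally, if $\beta$ is not an algebraic integer and $\kappa>\frac14$, Lemma~\ref{lem:fragile}(b) applies.
\end{proof}

Each part of the definition of a Pisot number removes one source of disagreement between machines. Some lower bound on $\kappa$ is needed for integrality: when $\beta=4/3$ the errors lie in $\{0,\pm\frac13\}$, so every seed tolerates any $\kappa<\frac16$. The theorem concerns a fixed tolerance over unlimited time. Parties who agree on every bit of their arithmetic can of course reproduce any map. For almost every slope, however, what they reproduce loses nearly all of its states.

\begin{proposition}[Transcendental slopes lose their states]\label{prop:trans}
If $F(x)=\beta x$ with $\beta>1$ transcendental, then $f_q$ has $o(q)$ periodic states as $q\to\infty$ through all integers.
\end{proposition}
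\begin{proof}
Fix $k$ and draw $y$ uniformly from the grid. A periodic state has a preimage at depth $k$, so we bound the probability of that event. By Weyl's theorem, $x=y/q$ and $\theta_j=\beta^{-j}y\bmod1$, $1\le j\le k$, become independent and uniform.

Away from finitely many values of $x$, the computed preimages of $y$ occupy a subtree of the tree of true preimages of $x$. A node occupied by $y'$ has its child with digit $d$ occupied exactly when $\beta^{-1}[y'+dq-\frac12,y'+dq+\frac12)$ contains an integer. For a child at depth $j$, this says that $\theta_j$ lies in an arc of length $1/\beta$ whose position depends on $q$, the node, and $\theta_1,\dots,\theta_{j-1}$. These conditions cut out boundedly many polytopes with faces in fixed directions. We may therefore replace $(x,\theta_1,\dots,\theta_k)$ by independent uniform variables, at a cost $o(1)$.

Fix $x$, and let $\rho$ be the Parry density. Since $\rho(v)=\beta^{-1}\sum_{Tv'=v}\rho(v')$, the sum $Z_j$ of $\rho$ over the occupied nodes at depth $j$ is a martingale. If $0<Z_j\le H$, then $Z_{j+1}$ is a sum of boundedly many indicators of such arcs, with weights bounded above and below. No such sum is almost everywhere constant. Otherwise, because $\sin(\pi n/\beta)\ne0$ for $n\ne0$, a positive atomic measure would have vanishing Fourier coefficients at every $n\ne0$. By compactness the conditional variance is at least some $\delta(H)>0$.

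Stop the martingale when it leaves $(0,H]$. The stopped process is $O(H)$, so its first two moments give
\[
\Pr(Z_k>0)\le C/H+CH^2/(\delta(H)k).
\]
Let $k\to\infty$ and then $H\to\infty$.
\end{proof}

\section{A Worked Example}
Take $\beta=\phi$ and $q=19$. Then $\langle19\phi\rangle\approx-0.257$, within the range of Theorem~\ref{thm:lock}(c). The recursion $y\mapsto[\phi y]\bmod19$ has the fixed point $0$ and the two cycles
\[
(2,3,5,8,13),\qquad(10,16,7,11,18).
\]
As $[19\phi]=31$, the ideal $\fn$ has norm $31^2-31\cdot19-19^2=11$. The label $[\phi y]-8y\bmod11$ sends the cycles to $(9,3,1,4,5)$ and $(2,8,10,7,6)$. On its eleven periodic states, the rounded map is exactly multiplication by $4$ in $\mathbb{F}_{11}$. Table~\ref{tab:cmp} summarizes the general picture.

\begin{table}[tb]
\caption{Rounded R\'enyi maps. Reproducibility means \eqref{eq:pos} with $\frac14<\kappa<\frac12$. The first entry in the last column refers to the grids of Theorem~\ref{thm:lanford}(ii).}
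\label{tab:cmp}
\centering\footnotesize\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{@{}lcl@{}}
\toprule
Map & Reproducible & Periodic states\\
\midrule
Irrational Pisot slope & yes & at least $q/C$\\
Non-Pisot algebraic slope & no & not determined here\\
Transcendental slope & no & $o(q)$\\
Nonlinear & no & $o(q)$, generic circle maps \cite{guih}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Among R\'enyi maps, the Pisot property is necessary and sufficient for a positive proportion of rounded orbits to tolerate errors above a quarter of a grid step forever. On the grids and seeds described here, ordinary rounding already performs the exact arithmetic required in \cite{dey}. On almost all of those grids it also satisfies Lanford's law from time $\log q$ to time $\sqrt q$.

Theorem~\ref{thm:lanford} gives no rate and says nothing about grids outside $\cB$. We have not addressed the JL concentration hypothesis of \cite{dey}, so a candidate matrix must still be checked on the given centroids. We also leave open whether a non-Pisot algebraic slope can keep a fixed fraction of its states periodic on a positive density of grids.

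\end{document}
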